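# THE MEMORY COST OF LEAST SQUARES: APPROXIMATING PROBABILISTIC VALUES OF NEARLY ADDITIVE GAMES FROM A RANDOM STREAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regression estimators of the Shapley value often converge faster than running averages, but they store a quadratic number of entries. We show that this storage cannot be avoided, up to logarithmic factors, by estimators that see each randomly drawn coalition once. Consider games on $n$ players that are within $\sigma$ of additive, and suppose that the sampled coalitions and their complements have at least $k$ members. If the memory $M$, in bits, satisfies $M+n\log_2 n\le c\,nk/\ln^{32}(1/\sigma)$, then error $\epsilon\in[\sigma,c]$ requires $\Omega(n\ln\frac1\epsilon)$ utility evaluations, for every probabilistic value. For $\epsilon\ge10\sigma$, the Kaczmarz iteration attains this bound with $O(n\ln\frac n\sigma)$ bits. By contrast, when $k=\Omega(n)$, storing $O(n)$ samples gives error $O(\sigma)$. This is a tight sample bound for memory-limited linear regression on Boolean features, where Sharan et al. (2019) proved $\Omega(n\ln\ln\frac1\epsilon)$ for Gaussian features. The bound allows paired sampling and adaptive importance sampling with limited weights. It does not apply to estimators that choose their coalitions freely.

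## 1 INTRODUCTION

Probabilistic values, such as the Shapley and Banzhaf values, score a data point by averaging its marginal contributions. Let $U:2^{[n]}\to\mathbb R$ be a utility function, and write $s=|S|$. Given weights $p_s\ge0$ with $\sum_{s=1}^n\binom{n-1}{s-1}p_s=1$, the value of point $i$ is

$$\phi_i(U)=\sum_{S\subseteq[n]\setminus i}p_{s+1}\big(U(S\cup i)-U(S)\big).\tag{1}$$

It is a semi-value if $p_s=\int_0^1t^{s-1}(1-t)^{n-s}\,d\mu(t)$ for a probability measure $\mu$. Throughout, $\|\cdot\|$ is the 2-norm and $P$ is the orthogonal projection onto vectors that sum to zero. The vector $P\phi(U)$ determines the ranking of the data.

Li and Yu (2024a) derived estimators for all probabilistic values from least squares problems. Their estimators, GELS and its variants, keep only $O(n)$ running averages. They observed that KernelSHAP, which solves the sampled regression, can converge faster, and pointed out that it uses $\Theta(n^2)$ memory. Li et al. (2026) later made linear space an explicit design goal. This leaves a basic question: could a better way of processing the same random coalitions achieve the accuracy of regression in little memory?

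We show that it cannot. Our contributions are as follows.

1. We prove that a streaming estimator whose memory is a polylogarithmic factor below $nk$ needs $\Omega(n\ln\frac1\epsilon)$ evaluations on nearly additive games. Its computation is unrestricted. See Theorem 1.
2. For size distributions with polynomially small mass near the extremes, we obtain the sample complexity $\Theta(n\ln\frac1\epsilon)$ at every memory size from nearly linear to nearly quadratic, for errors above the residual. Storing the sample lowers it to $O(n)$. See Corollary 1.
3. We prove a noise-doubling inequality: a short summary of a batch of samples gains little from the low-order digits of the utilities. It needs no rotational invariance of the features. See Proposition 4.

## 2 BACKGROUND

Many estimators draw a size from a distribution $\mathbf q$ on $[n-1]$ and then draw a uniform coalition of that size. Some average what they see, such as maximum sample reuse (Wang and Jia 2023), GELS, OFA (Li and Yu 2024b) and Adalina (Li et al. 2026). Others, such as KernelSHAP (Lundberg and Lee 2017) and Leverage SHAP (Musco and Witter 2025), solve a weighted and constrained version of

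$$\min_{v\in\mathbb R^n}\ \sum_{t=1}^T\Big(U(S_t)-\sum_{i\in S_t}v_i\Big)^2 .\tag{2}$$

Musco and Witter bound the error of their estimator in terms of the regression residual, so it is very accurate on nearly additive games. Simon and Vincent (2020) apply stochastic gradient descent to the same problem. Paired sampling (Covert and Lee 2021) also evaluates the complement of each coalition.

Quadratic memory lower bounds for learning begin with the work of Raz (2016) on parities, extended by Garg et al. (2018). Dagan et al. (2019) treat regression on worst-case streams. The closest work is that of Sharan et al. (2019). For Gaussian features and exponentially small noise, they showed that $n^2/4$ bits of memory force $\Omega(n\ln\ln\frac1\epsilon)$ samples for small $\epsilon$. They left open the gap to the $O(n\ln\frac1\epsilon)$ samples used by first-order methods. We also recall a 2026 announcement by OpenAI of the logarithmic bound for noiseless Gaussian features. We could not verify it, and we claim no priority for the Gaussian case.

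Coalitions raise difficulties that Gaussian features do not. A coalition can be stored exactly in $n$ bits. Moreover, $\sum_{i\in S}a_i$ modulo $\lambda$ depends only on the $a_i$ modulo $\lambda$, so an estimator might try to learn many groups of digits in parallel. Our proof rules this out one scale at a time.

Three ideas in the proof have earlier sources. Discarding outcomes with too large a posterior density follows Raz (2016). Averaging Fourier transforms over projections goes back to Kaufman (1968). Confining large Fourier coefficients to a space of low dimension is in the spirit of Chang (2002).

## 3 MAIN RESULTS

We first describe the games and the two upper bounds. We then state the lower bound and the inequality behind it. All proofs are in the appendices.

### 3.1 WHEN THE GAME IS NEARLY ADDITIVE

For $0<\sigma<1$, let $\mathcal U_\sigma$ consist of the games

$$U(S)=\sum_{i\in S}a_i+e(S),\qquad Pa=a,\quad\|a\|\le1,\quad\mathbb E_{|S|=s}\,e(S)^2\le\sigma^2\frac{s(n-s)}{n^2}\ \text{ for all }s.$$

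These games have $U(\emptyset)=U([n])=0$. That is only a normalization, since subtracting an affine function of $s$ shifts all values by a known constant. For $0<s<n$, define the unit vector

$$x_S=\frac{P\mathbf 1_S}{\sqrt{s(n-s)/n}},\qquad\text{for which}\qquad\mathbb E_{|S|=s}\,x_Sx_S^\top=\frac{P}{n-1}.\tag{3}$$

**Proposition 1.** *Let $U\in\mathcal U_\sigma$. Every probabilistic value satisfies $\|P\phi(U)-a\|\le\sigma$. Every semi-value satisfies $\|\phi(U)-a\|\le\sigma$.*

The next two bounds use standard arguments. Algorithm 1 is the randomized Kaczmarz method (Strohmer and Vershynin 2009; Needell 2010).

**Algorithm 1: Kaczmarz iteration in linear space**

1. Set $v=0$.
2. For $t=1,\dots,T$:
   - Draw a uniform coalition $S$ of any size $s\in[n-1]$, and put $y=U(S)/\sqrt{s(n-s)/n}$.
   - Set $v\leftarrow Pv+(y-\langle x_S,v\rangle)x_S$, and project $v$ onto the unit ball.
   - Round each entry of $v$, randomly and without bias, to an adjacent multiple of $\sigma/n$.
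3. Return $\hat a=Pv$.

**Proposition 2.** *Algorithm 1 stores $O(n\ln\frac n\sigma)$ bits between rounds. On $\mathcal U_\sigma$ it satisfies $\mathbb E\|\hat a-a\|^2\le e^{-T/n}+2\sigma^2$.*

**Proposition 3.** *Fix $t_0>0$. Suppose that sizes are i.i.d., that $\min(s,n-s)\ge t_0n$ with probability at least $1/2$, and that coalitions are uniform given their sizes. On $\mathcal U_\sigma$, least squares attains $\|\hat a-a\|=O(\sigma)$ with probability $0.9$, using $O(n)$ evaluations and $O(n^2+n\ln\frac n\sigma)$ stored bits. The constants depend only on $t_0$.*

### 3.2 WHEN MEMORY IS LIMITED

Let $J=\ln(1/\sigma)$, let $k\le n/2$ be a positive integer, and let $d\ge0$. A distribution $\kappa$ on coalitions is *admissible* if it is supported on sizes $k\le s\le n-k$ and satisfies $\kappa(S)\le2^d/\binom ns$.

**Definition 1.** A *$(T,M,k,d)$-streaming estimator* has an $M$-bit state and runs for $T$ rounds.

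- In each round it selects an admissible distribution as a function of its state. It receives a fresh draw $S$, together with $U(S)$ and $U([n]\setminus S)$.
- It then replaces its state by any measurable function of the old state and this observation.
- Its output $\hat\phi$ is a function of the final state.

All rules may also depend on the round number, on a random seed, and on the utilities of up to $n/J$ arbitrary *side coalitions* determined by the seed. None of these is charged to memory. The randomness of the fresh draws is not part of the seed.

The case $d=0$ already allows paired sampling and adaptive choice of sizes. Larger $d$ allows adaptive importance sampling within each size.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let $0<\sigma\le\epsilon\le c$, and suppose that*

$$M+n(d+\log_2n)\le\frac{c\,nk}{\ln^{32}(1/\sigma)}.\tag{4}$$

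*For every probabilistic value $\phi$ and every $(T,M,k,d)$-streaming estimator with $T\le c\,n\ln\frac1\epsilon$, there is a game $U\in\mathcal U_\sigma$ on which*

$$\Pr\big(\|P\hat\phi-P\phi(U)\|\le\epsilon\big)\le1/n.$$

Since $P$ is a contraction, the same bound holds for estimating $\phi(U)$ itself.

**Corollary 1.** *Let sizes be i.i.d. from $\mathbf q$, with coalitions uniform given their sizes. Suppose that $\Pr(\min(s,n-s)\le tn)\le At^\gamma$ for all $t>0$, where $A,\gamma>0$. Consider one-pass estimators with $M$ bits of memory that must achieve error $\epsilon$ with probability $2/3$ on all of $\mathcal U_\sigma$. The target is $P\phi(U)$ for a probabilistic value, or $\phi(U)$ for a semi-value. With constants depending only on $A$ and $\gamma$, and for $C\sigma\le\epsilon\le c$, the least number of evaluations is*

$$\begin{cases}\Theta\big(n\ln\frac1\epsilon\big)&\text{if }\ Cn\ln\frac n\sigma\le M\le c\,n^2/\ln^{32+2/\gamma}(1/\sigma),\\[2pt] O(n)&\text{if }\ M\ge C\big(n^2+n\ln\frac n\sigma\big).\end{cases}$$

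**Remark 1.** The hypothesis on $\mathbf q$ covers Banzhaf sampling, the uniform sizes of Leverage SHAP, and the distribution $q_s\propto(s(n-s))^{-1/2}$ that OFA and Adalina use for the Shapley value. For each of them, $n^{1.99}$ bits give no better order of sample complexity than Algorithm 1. This holds for $\ln(1/\sigma)$ as large as a small power of $n$. At that precision, the gap to least squares is polynomial in $n$.

**Remark 2.** KernelSHAP and GELS-Shapley use $q_s\propto1/(s(n-s))$, which does not satisfy the hypothesis of Corollary 1. It gives mass $O(\ln k/\ln n)$ to sizes with $\min(s,n-s)<k$. For fixed $\sigma$ and $M=n^{1+o(1)}$, we may take $k=n^{o(1)}$, and this mass tends to zero. The proof of Corollary 1 then gives the lower bound $\Omega(n\ln\frac1\epsilon)$ for all large $n$.

**Remark 3.** Some restriction on sampling is necessary, because the $n$ singletons already determine $a$ to within $\sigma$. Theorem 1 does not cover chosen designs, permutation sampling, or replaying coalitions from a stored seed. Condition (4) says that to beat Algorithm 1, an estimator must remember or control nearly $nk$ bits of its design.

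### 3.3 NOISE DOUBLING

Put $b=\lfloor n/200\rfloor$ and $r=\lceil M/n+d+\log_2n\rceil$. A *block rule* runs for $b$ rounds with unlimited memory. In round $t$ it chooses an admissible distribution based on its earlier observations, and then observes

$$x_t=x_{S_t},\qquad y_t=\langle x_t,\theta\rangle+W_t.$$

The noise vector $W\in\mathbb R^b$ is drawn in advance, independently of $\theta$. At the end, the rule emits a message $m\in[2^M]$. Given measurable tests $h_m:\mathbb R^n\to[0,1]$, its *score* is $\Gamma(W)=\mathbb E\,h_m(\theta)$.

Call $W$ *$\tau$-smooth* if $W=\tau g+W'$, where $g$ is standard Gaussian and independent of $W'$. For a parameter $R$, define

$$W^+=W+\tau\,(u/R+g'+\eta g'').\tag{5}$$

Here $g'$ and $g''$ are standard Gaussian vectors, $\eta$ is a standard Cauchy scalar, and the entries of $u$ have density $\frac3{8\pi}\big(\frac{\sin(t/4)}{t/4}\big)^4$. All of them are independent. The last density has mean $0$, variance $12$, and a characteristic function supported on $[-1,1]$. Note that $W^+$ is $\sqrt2\tau$-smooth.

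**Proposition 4.** *There is an absolute constant $R_0$ such that the following holds. Let $R\ge R_0$ and $rR^4\le k$. Let $W$ be $\tau$-smooth, and let $\theta\sim\mathcal N(z,\rho^2I)$ with $\rho\ge R\tau$. Then, for every block rule and all tests,*

$$\Gamma(W)\le e^{3nR^{-1/4}}R^{8r}\,\Gamma(W^+)+R^{-b}.$$

Thus we may raise the noise cheaply as long as it lies far below the remaining uncertainty about $\theta$. The main losses $nR^{-1/4}$ form a geometric series over the scales. This is what makes the final bound tight.

## 4 CONCLUSION

For nearly additive games observed through a stream of dense random coalitions, the advantage of least squares is tied to its memory. Below a nearly quadratic threshold, the Kaczmarz iteration has the optimal order of sample complexity for errors above the residual. Linear-space estimators can do better only by changing how they obtain their coalitions. The results are asymptotic, and we have not optimized the constants or the exponent $32$. The case of exactly additive games remains open.

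## A PROOFS FOR THE ALGORITHMS

**Proof of Proposition 1.** By linearity, $\phi(U)=a+\phi(e)$. Collecting terms in (1), as in Li and Yu (2024a, Proposition 1), gives

$$P\phi(e)=\sum_{s=1}^{n-1}(p_s+p_{s+1})\binom ns\sqrt{\tfrac{s(n-s)}n}\ \mathbb E_{|S|=s}[e(S)x_S].$$

By (3) and Cauchy–Schwarz, $\|\mathbb E[e(S)x_S]\|^2\le\mathbb E\,e(S)^2/(n-1)$. Hence

$$\|P\phi(e)\|\le\sigma\sum_{s=1}^{n-1}\binom{n-2}{s-1}(p_s+p_{s+1})=\sigma.$$

For $\mu=\delta_t$ with $0<t<1$, include each point in $S$ independently with probability $t$. Then $\phi_i(e)=\mathbb E[e(S)(\mathbb 1_{i\in S}-t)]/(t(1-t))$. Bessel's inequality gives $\|\phi(e)\|^2\le\mathbb E\,e(S)^2/(t(1-t))\le\sigma^2$. The endpoints follow by continuity, and general $\mu$ by averaging. □

**Proof of Proposition 2.** Write $y=\langle x_S,a\rangle+w$, so that $\mathbb Ew^2\le\sigma^2/n$. Let $\Delta=Pv-a$. After the update, the squared error equals $\|\Delta\|^2-\langle x_S,\Delta\rangle^2+w^2$. Projections do not increase it, and rounding adds at most $\sigma^2/(4n)$ in expectation. By (3),

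$$\mathbb E\|\Delta_t\|^2\le(1-1/n)\,\mathbb E\|\Delta_{t-1}\|^2+2\sigma^2/n.$$

Iterating gives the error bound. Each stored entry takes $O(n/\sigma)$ possible values. □

**Proof of Proposition 3.** Keep the first $N=C'n$ samples with $\min(s,n-s)\ge t_0n$. They arrive within $O(n)$ rounds with probability $0.99$. Clip their labels $y$ to $[-1,1]$ and round them to precision $\sigma/\sqrt n$. The vector $w$ of label errors then has $\mathbb E\|w\|^2=O(N\sigma^2/n)$.

We use the small-ball argument of Koltchinskii and Mendelson (2015). For a unit vector $v=Pv$, the sum $\sum_{i\in S}v_i$ has second moment at least $t_0/2$. Its fourth moment is at most $4$, by comparison with sampling with replacement (Hoeffding 1963, Theorem 4). The Paley–Zygmund inequality gives $\Pr(|\langle x_S,v\rangle|\ge c'/\sqrt n)\ge c'$ for some $c'=c'(t_0)>0$.

These events form a class of VC dimension $O(n)$. For large $C'$, with probability $0.99$ each of them therefore holds on at least $c'N/2$ samples. The squared least singular value of the design on the range of $P$ is then $\Omega(N/n)$. So the least squares error is $O(\sqrt{n/N}\,\|w\|)$, and Markov's inequality finishes the proof. □

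**Proof of Corollary 1.** The upper bounds follow from Propositions 1–3.

For the lower bound, we may assume $T\le nJ$. Put $t=\min\{1/4,(10AJ^2)^{-1/\gamma}\}$ and $k=\lceil tn\rceil$. Place in the seed all sizes and all coalitions with $\min(s,n-s)<k$. The expected number of these coalitions is at most $n/(10J)$, so with probability $0.9$ they fit among the side coalitions.

A $(T,M,k,0)$-streaming estimator can therefore simulate the given estimator, losing at most $0.1$ in success probability. The assumed range of $M$ implies (4), and Theorem 1 applies. □

## B TWO LEMMAS ON RANDOM COALITIONS

**Lemma 1.** *Let $\beta_t\sim\mathrm{Bernoulli}(q_t)$, $t\in[b]$, be independent. Let $v_t\in\mathbb R^r$ satisfy $\|v_t\|^2\le2$, and suppose that $G=\sum_tq_t(1-q_t)v_tv_t^\top$ is invertible. Then for every $z\in\mathbb R^r$,*

$$\mathbb E\exp\Big(-\tfrac12\big\|z+\textstyle\sum_t\beta_tv_t\big\|^2\Big)\le\det(G/2)^{-1/8}.$$

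*Proof.* Draw independent indicators $\delta_t$ with means $\bar q_t=2\min(q_t,1-q_t)$. We can generate $\beta_t$ as a fair coin when $\delta_t=1$ and as a constant when $\delta_t=0$. Given $\delta$, the vector in the exponent is a fixed vector plus $\sum_t\pm\delta_tw_t$, where $w_t=v_t/2$ and the signs are independent and fair. Define

$$\Sigma_0=I,\qquad\ell_t=w_t^\top\Sigma_{t-1}^{-1}w_t\le\tfrac12,\qquad\S_t=\Sigma_{t-1}+\frac{\delta_t\,w_tw_t^\top}{1-\ell_t}.$$

When $\delta_t=1$, the Sherman–Morrison formula gives $\Sigma_t^{-1}=\Sigma_{t-1}^{-1}-\Sigma_{t-1}^{-1}w_tw_t^\top\Sigma_{t-1}^{-1}$. Since $\cosh x\le e^{x^2/2}$, every vector $z'$ satisfies

$$\mathbb E_\pm\,e^{-\frac12(z'\pm w_t)^\top\Sigma_{t-1}^{-1}(z'\pm w_t)}\le e^{-\ell_t/2}\,e^{-\frac12z'^\top\Sigma_t^{-1}z'}.$$

Integrating out the signs in order bounds the conditional expectation by $e^{-L/2}$, where $L=\sum_t\delta_t\ell_t$.

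Put $L'=\sum_t\bar q_t\ell_t$. We have $\ln\det\Sigma_b=-\sum_t\delta_t\ln(1-\ell_t)\le2L$. Since $\Sigma_{t-1}\preceq\Sigma_b$ and $\bar q_t\ge2q_t(1-q_t)$,

$$L'\ge\operatorname{tr}(\Sigma_b^{-1}G/2)\ge\ln\det(G/2)-\ln\det\Sigma_b.$$

Thus $2L+L'\ge\ln\det(G/2)$, and so

$$e^{-L/2}\le\det(G/2)^{-1/8}\,e^{-L/4+L'/8}.$$

Finally, $\ell_t$ depends only on $\delta_1,\dots,\delta_{t-1}$, and $1-\bar q_t(1-e^{-\ell_t/4})\le e^{-\bar q_t\ell_t/8}$. Successive conditioning gives $\mathbb Ee^{-L/4+L'/8}\le1$. □

For the rest of this appendix and the next, assume that $R\ge R_0$ and $rR^4\le k$. Taking $R_0$ large ensures that $n$ is large, $b\ge n/400$ and $r\le b/7$.

For a test $h$, let $F_h(\omega)=\mathbb E[h(\theta)e^{i\langle\omega,\theta\rangle}]$ with $\theta\sim\mathcal N(0,I_n)$. Let $\xi$ be uniform on $[-R^2,R^2]^b$. Call a matrix $X\in\mathbb R^{b\times n}$ *good for $h$* if some subspace $V\subseteq\mathbb R^b$ of dimension less than $r$ satisfies

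$$\mathbb E_\xi\Big[|F_h(X^\top\xi)|^2\,\mathbb 1\{\operatorname{dist}(\xi,V)^2\ge Rn\}\Big]\le R^{-12b}.\tag{6}$$

**Lemma 2.** *Fix $2^M$ tests and a block rule. Whatever $\theta$ and $W$ are, the matrix $X$ with rows $x_1,\dots,x_b$ is good for all the tests with probability at least $1-R^{-12b}$.*

*Proof.* Fix a test $h$, and put $f(\theta)=(2\pi)^{-n/2}h(\theta)e^{-\|\theta\|^2/4}$. Then $F_h$ is the convolution of the Fourier transform $\hat f$ with the probability density $\pi^{-n/2}e^{-\|\omega\|^2}$. Plancherel's identity gives $\int|\hat f|^2\le(2\pi)^{n/2}$. By Jensen's inequality, there is therefore a measure $\nu$ of mass at most $2^{n/2}$ with

$$|F_h(\omega)|^2\le\int e^{-\|\omega-\omega'\|^2/2}\,d\nu(\omega').\tag{7}$$

Fix sizes $s_1,\dots,s_b\in[k,n-k]$, and set $q_t=s_t/n$. First let $X$ have independent entries

$$X_{ti}=\frac{\beta_{ti}-q_t}{\sqrt{nq_t(1-q_t)}},\qquad\beta_{ti}\sim\mathrm{Bernoulli}(q_t).$$

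Call a tuple $\Xi=(\xi_1,\dots,\xi_r)$ of points of the cube *separated* if each $\xi_l$ has squared distance at least $Rn$ from the span of its predecessors. Viewed as a $b\times r$ matrix, such a tuple has $\det(\Xi^\top\Xi/n)\ge R^r$.

Apply Lemma 1 to each of the $n$ independent columns of $X$, taking $v_t$ to be the $t$-th row of $\Xi$ divided by $\sqrt{nq_t(1-q_t)}$. Here $\|v_t\|^2\le rR^4/(k/2)\le2$ and $G=\Xi^\top\Xi/n$. Together with (7), this shows that every separated tuple satisfies

$$\mathbb E_X\prod_{l=1}^r|F_h(X^\top\xi_l)|^2\le2^{nr/2}(R/2)^{-nr/8}\le2^{nr}R^{-nr/8}.\tag{8}$$

If $X$ is not good for $h$, then (6) fails for the span of any $r-1$ or fewer vectors. Integrating over independent uniform $\xi_r,\dots,\xi_1$ in turn gives

$$\mathbb E_\Xi\Big[\mathbb 1\{\Xi\text{ is separated}\}\prod_l|F_h(X^\top\xi_l)|^2\Big]\ge R^{-12br}.$$

By (8) and Markov's inequality, this event has probability at most $2^{nr}R^{-nr/8+12br}\le2^{nr}R^{-0.065nr}$.

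Now return to the block rule. It produces any given sequence of coalitions with probability at most $2^{db}\prod_t\binom n{s_t}^{-1}$. A $\mathrm{Binomial}(n,s/n)$ variable equals its mode $s$ with probability at least $1/(n+1)$. So the probability of the sequence is at most $2^{db}(n+1)^b$ times its probability under the corresponding independent law.

Sum over size sequences and tests. Since $2^{M+db}(n+1)^{2b}\le2^{nr}$, the failure probability is at most $(4R^{-0.065})^{nr}\le R^{-12b}$. □

## C PROOF FOR NOISE DOUBLING

**Proof of Proposition 4.** Write $\theta=z'+R\tau\theta'$, with $\theta'$ standard Gaussian and independent of $z'$. Condition on $z'$ and $W'$. The resulting shifts and the scale $R\tau$ can be absorbed into the rule and the tests. It thus suffices to treat

$$\theta\sim\mathcal N(0,I),\qquad W=g/R,\qquad W^+=u/R^2+(g+g'+\eta g'')/R.$$

Let $\kappa(X,y)$ be the product of the probabilities with which the rule draws each row of $X$, given the earlier rows and labels. For a noise vector $N$ with density $k_N$, define

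$$f_m^N(X,y)=\mathbb E_\theta\big[h_m(\theta)\,k_N(y-X\theta)\big].$$

Given $\theta$, the pair $(X,y)$ has density $\kappa(X,y)k_N(y-X\theta)$. Therefore

$$\Gamma(N)=\sum_X\int\kappa(X,y)\,f^N_{m(X,y)}(X,y)\,dy.\tag{9}$$

We first compare the integrands. Fix $m$ and a matrix $X$ that is good for $h_m$, with subspace $V$. Let $Q$ be the projection onto $V^\perp$.

*Step 1: bounding the frequencies.* Put $f=f_m^{W+u/R^2}(X,\cdot)$. Jensen's inequality gives $\mathbb E\,k_W(w-u/R^2)\ge e^{-6b/R^2}k_W(w)$ for all $w$. Hence

$$f_m^W\le e^{6b/R^2}f.\tag{10}$$

Moreover, $\hat f$ is supported on $[-R^2,R^2]^b$, and $|\hat f(\xi)|\le|F_{h_m}(X^\top\xi)|\le1$.

*Step 2: a signed mixture of Gaussian kernels.* Put $\alpha=2nR^{-1/4}$. For $\lambda\ge0$ and a standard Gaussian scalar $g_0$, define

$$\psi(\lambda)=e^{-\lambda/2}\,\mathbb E\,e^{\alpha-|\sqrt\lambda g_0-\alpha|}=e^\alpha\,\mathbb E\big[\cos(\alpha\eta)\,e^{-(1+\eta^2)\lambda/2}\big].\tag{11}$$

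The two expressions agree because $\mathbb Ee^{i\eta t}=e^{-|t|}$. Since $e^t\mathbb 1_{t\le\alpha}\le e^{\alpha-|t-\alpha|}\le e^t$, a Gaussian change of measure gives

$$0\le1-\psi(\lambda)\le\Pr(\lambda+\sqrt\lambda g_0>\alpha).$$

For $\lambda\le n/R$, the right side is at most $e^{-n\sqrt R/2}\le R^{-6b}$.

Let $f_1$ have Fourier transform $\hat f(\xi)\,\psi(\|Q\xi\|^2/R^2)$. In the inversion formula for $f-f_1$, use the last bound where $\|Q\xi\|^2<Rn$. Elsewhere, use (6) and Cauchy–Schwarz. This gives

$$\|f-f_1\|_\infty\le(2\pi)^{-b}(2R^2)^b\cdot2R^{-6b}\le2R^{-4b}.$$

Since $f\ge0$, the second expression in (11) now yields

$$f\le e^\alpha\,\mathbb E_\eta\Big[f*\mathcal N\big(0,(1+\eta^2)Q/R^2\big)\Big]+2R^{-4b}.\tag{12}$$

*Step 3: removing the subspace.* Including $W$, the Gaussian noise in (12) has covariance $(I+(1+\eta^2)Q)/R^2$. We bound its density in two cases.

- If $|\eta|>R^7$, the density is at most $R^{b-7(b-r)}\le R^{-5b}$.
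- If $|\eta|\le R^7$, it is at most $(2+\eta^2)^{r/2}\le R^{8r}$ times the density of $\mathcal N(0,(2+\eta^2)I/R^2)$. Given $\eta$, this is the law of $(g+g'+\eta g'')/R$.

As $e^\alpha\le R^b$, combining these bounds with (10) and (12) gives, for all $y$,

$$f_m^W(X,y)\le e^{3nR^{-1/4}}R^{8r}f_m^{W^+}(X,y)+R^{-7b/2}.\tag{13}$$

*Step 4: integration.* Let $p_X(y)=\mathbb E_\theta\,k_W(y-X\theta)$. Under noise $W$, the pair $(X,y)$ has density $\kappa(X,y)p_X(y)$. The factor $p_X(y)$ is a product of $b$ Gaussian predictive densities, each of variance at most $1+R^{-2}\le2$. The standardized prediction errors are independent standard Gaussians, even for an adaptive rule. Hence $p_X(y)\ge(4\pi)^{-b/2}e^{-\chi/2}$, where $\chi\sim\chi_b^2$. Using $\mathbb Ee^{\chi/3}=3^{b/2}$,

$$\Pr\big(p_X(y)<R^{-2b}\big)\le3^{b/2}(4\pi)^{b/3}R^{-4b/3}\le R^{-5b/4}.$$

Discard this event and the exceptional event of Lemma 2. Since the tests are at most $1$, this lowers $\Gamma(W)$ by at most $R^{-5b/4}+R^{-12b}$. On the remaining set, the additive term in (13) is at most $R^{-3b/2}p_X(y)$. Substituting into (9) proves the claim, because $R^{-5b/4}+R^{-12b}+R^{-3b/2}\le R^{-b}$. □

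## D PROOF FOR THE LOWER BOUND

**Proof of Theorem 1.** Fix a sufficiently large absolute constant $K\ge R_0^2$, and then take $c$ sufficiently small. Condition (4) implies that $n$ is large, that $J^2\le n$, and that

$$r\,(KJ^8)^4\le k.\tag{14}$$

Let $B$ be the largest integer with $4\epsilon\le K^{-B-1}$. Then $1\le B\le J/4$ and $T\le Bb$. Adding idle rounds, we assume $T=Bb$. We also fix the seed and average over it at the end.

*Step 1: the hard games.* Draw $\theta\sim\mathcal N(0,I_n)$. Draw standard Gaussians $\zeta_S$ that are independent except for the relation $\zeta_{[n]\setminus S}=-\zeta_S$. Set $U(\emptyset)=U([n])=0$, and otherwise

$$U(S)=\frac{\sqrt{s(n-s)}}{2n}\big(\langle x_S,\theta\rangle+\sigma\zeta_S\big).$$

The additive part of $U$ is $a=P\theta/(2\sqrt n)$. We have $U\in\mathcal U_\sigma$ whenever $\|\theta\|^2\le4n$ and the average of $\zeta_S^2$ over each size is at most $4$. By chi-squared tail bounds, this has probability at least $1/2$.

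Complements carry no new information, since $U([n]\setminus S)=-U(S)$. We may likewise assume that the side coalitions are proper, nonempty, distinct and pairwise non-complementary. The probability that some draw repeats an earlier or side coalition, or its complement, is at most $2T(T+n)2^{d-k}\le n^{-2}$. Up to this probability, the estimator observes labels $\langle x_S,\theta\rangle+\sigma\zeta$ with fresh independent noise. Call this the *original experiment*.

If $U\in\mathcal U_\sigma$ and the estimator succeeds, Proposition 1 gives

$$\|2\sqrt n\,P\hat\phi-P\theta\|\le2\sqrt n\,(\epsilon+\sigma)\le K^{-B-1}\sqrt n.\tag{15}$$

It suffices to show that (15) has probability at most $(B+1)e^{-n}$ in the original experiment. The average success probability conditional on $U\in\mathcal U_\sigma$ is then at most $2(n^{-2}+(B+1)e^{-n})\le1/n$.

*Step 2: a decreasing sequence of scales.* Split the rounds into $B$ blocks of length $b$. Let $\Pi_j$ consist of the side labels and the states after blocks $1,\dots,j$.

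For $j\le B+1$, put $\rho_j=K^{1-j}$. Introduce $Z_j\sim\mathcal N(0,(1-\rho_j^2)I)$ such that $\theta\mid Z_j\sim\mathcal N(Z_j,\rho_j^2I)$. Given $\theta$, these vectors are independent of one another and of the experiment. The estimator does not see them.

Let $L_j(\pi\mid\theta)$ be the density of $\Pi_{j-1}$ in the original experiment. Let $\bar L_j(\pi\mid z)$ be its average over $\theta\sim\mathcal N(z,\rho_j^2I)$. Define

$$\mathcal G_j=\big\{L_j(\Pi_{j-1}\mid\theta)\le e^{23n}\,\bar L_j(\Pi_{j-1}\mid Z_j)\big\}.$$

The functions $L_j$ and $\bar L_j$ stay fixed when we modify the experiment below.

Call an event $\mathcal E$ *$l$-small* if it is determined by $(\theta,Z_l,\Pi_{l-1})$ and, for each value $(z,\pi)$ of the last two, its $\theta$-section has $\mathcal N(z,\rho_l^2I)$-measure at most $e^{-23n}$. By Markov's inequality, the complement of $\mathcal G_l$ is $l$-small.

The event (15) is $(B+1)$-small. Indeed, it confines an $(n-1)$-dimensional standard Gaussian to a ball of radius $\sqrt n/K$, which has measure at most $(3/K)^{n-1}\le e^{-23n}$.

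**Claim.** *For $l\le B+1$ and every $l$-small event $\mathcal E$, the event $\mathcal A=\mathcal E\cap\mathcal G_1\cap\dots\cap\mathcal G_{l-1}$ has probability at most $e^{-n}$.*

Applying the Claim to the first $\mathcal G_l$ that fails, and then to (15), gives the required bound $(B+1)e^{-n}$. The remaining steps prove the Claim.

*Step 3: raising the noise.* Treat the blocks in the order $j=l-1,\dots,1$. The noise in block $j$ starts out $\tau$-smooth with $\tau=\sigma$. Its target level is

$$\tau_j=\rho_jK^{-(l-j)/2}=\rho_lK^{(l-j)/2}.$$

While $\tau<\tau_j$, replace the noise $W$ of this block by $W^+$ from (5), with $R=\min\{\rho_j/\tau,\ KJ^8\}$, and replace $\tau$ by $\sqrt2\tau$. We always have $R\ge\sqrt K\ge R_0$, and (14) gives $rR^4\le k$.

Consider one replacement in block $j$. The earlier blocks and the side labels still have their original laws. For fixed $(z,\pi)$, the estimator acts in block $j$ as a block rule whose message $m$ is its new state. Define

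$$h_m(\theta)=e^{-23n}\,\frac{L_j(\pi\mid\theta)}{\bar L_j(\pi\mid z)}\ \Pr\big(\mathcal A\mid\theta,\ Z_j=z,\ \Pi_j=(\pi,m)\big).$$

The last factor is defined by running the later blocks from $(\pi,m)$, so it does not depend on the noise in block $j$. Since $\mathcal A\subseteq\mathcal G_j$, we have $0\le h_m\le1$. Writing $\Gamma_{z,\pi}$ for the score under the prior $\mathcal N(z,\rho_j^2I)$,

$$\Pr(\mathcal A)=e^{23n}\,\mathbb E_{Z_j}\int\bar L_j(\pi\mid Z_j)\,\Gamma_{Z_j,\pi}(W)\,d\pi.$$

The law of $W^+$ does not depend on $(z,\pi)$. Proposition 4 therefore gives

$$\Pr\nolimits_{\rm before}(\mathcal A)\le e^{3nR^{-1/4}}R^{8r}\,\Pr\nolimits_{\rm after}(\mathcal A)+e^{23n}K^{-b/2}.\tag{16}$$

There are at most $4J$ replacements per block, and so at most $J^2$ in all. In block $j$, the values $\rho_j/\tau$ form a geometric sequence with ratio $\sqrt2$ and are all at least $K^{(l-j)/2}$. Summing over all replacements,

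$$\sum R^{-1/4}\le13\sum_{i\ge1}K^{-i/8}+J^2(KJ^8)^{-1/4}\le\tfrac13.$$

Also, (14) gives $\sum8r\ln R\le8rJ^2\ln(KJ^8)\le n$. The product of all multiplicative factors in (16) is thus at most $e^{2n}$. The accumulated additive error is at most $J^2e^{25n}K^{-b/2}\le e^{-2n}$.

Finally, raise the noise level of each side label from $\sigma$ to $1$. The density of $\mathcal N(0,\sigma^2)$ is at most $e^J$ times that of $\mathcal N(0,1)$, and there are at most $n/J$ side labels. Writing $\Pr_*$ for the resulting experiment, we have shown that

$$\Pr(\mathcal A)\le e^{3n}\,\Pr\nolimits_*(\mathcal E)+e^{-2n}.\tag{17}$$

*Step 4: the modified experiment reveals little.* For each $j<l$, the noise in block $j$ is now the sum of $\mathcal N(0,\tau_j^2I)$ and an independent remainder. Reveal $Z_l$, the side labels, and the rows, labels and noise remainders of these blocks. These data determine the $\theta$-section of $\mathcal E$.

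Put $g=(\theta-Z_l)/\rho_l$, a standard Gaussian vector. The probabilities of choosing the rows depend only on revealed data, so they cancel in Bayes' formula. The posterior of $g$ is therefore Gaussian with precision $I+H$. Here $H$ is the sum of $\rho_l^2xx^\top/\tau^2$ over the revealed rows $x$, with $\tau$ the Gaussian noise level of the row. All rows are unit vectors, so

$$\operatorname{tr}H\le n+b\sum_{i\ge1}K^{-i}\le2n.$$

The posterior density is thus at most $(2\pi)^{-n/2}e^{\operatorname{tr}H/2}\le(2\pi)^{-n/2}e^n$. On the ball $\|g\|^2\le30n$, this is at most $e^{16n}$ times the standard Gaussian density. Moreover, $\Pr(\|g\|^2>30n)\le2^{n/2}e^{-30n/4}\le e^{-7n}$. Since $\mathcal E$ is $l$-small,

$$\Pr\nolimits_*(\mathcal E)\le e^{16n}e^{-23n}+e^{-7n}=2e^{-7n}.$$

By (17), $\Pr(\mathcal A)\le2e^{-4n}+e^{-2n}\le e^{-n}$. This proves the Claim and the theorem. □
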